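# Minimax Regret Below √T in Bandits with Linear Habituation and Recovery Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** In a Reducing or Gaining Unknown Efficacy (ROGUE) bandit, an action weakens when it is used and recovers when it is rested. Li et al. (2025) bound the Bayesian regret of their algorithm ROGUE-TS by $\tilde O(T^{3/4})$ and base a trial design on the model with scalar linear dynamics. We determine how far the bound can be lowered in that model.

**Methodology/Results:** The optimal rate is smaller than $\sqrt T$. For two arms, recovery factor $A\in(0,1)$ and noise variance $\sigma^2$, the minimax regret is

$$(2+o(1))\,\sigma\sqrt{\frac{\log(1/A)\;T\log\log T}{\log T}}.$$

The same order holds for any number of arms and almost every $A$, and ROGUE-TS attains it for every prior. Exceptional values of $A$ exist: in a four-armed example with $A=1/3$, the rate is $\sqrt T$. Against an oracle that plans the whole horizon, the two-armed rate is $\sqrt{T/\log T}$.

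**Managerial implications:** Known habituation lowers the worst-case cost of learning. With two arms, the leading cost comes from deciding when to retire a marginal intervention.

## 1. Introduction

A message that is sent too often stops working, and it works again after a pause. The ROGUE bandit of Mintz et al. (2020) describes this through a state for each arm that follows known dynamics. Li et al. (2025) introduced a Thompson sampling algorithm for this model, ROGUE-TS, with a Bayesian regret bound of $\tilde O(T^{3/4})$ over $T$ rounds. Their power calculations and experiments use scalar states, linear dynamics and additive rewards. They give no lower bound.

One would expect the true rate in the linear model to be $\sqrt T$. The known habituation can be subtracted from the rewards, which leaves an ordinary problem of estimating means. However, the classical $\sqrt T$ lower bound needs two arms to be nearly tied in a constant fraction of the rounds. Under habituation, the decision maker can end a near tie by pulling the appropriate arm. The tie then takes order $\log T$ rounds to return. We show that this changes the rate, and we compute the new one.

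### 1.1. Applications in MRTs

Consider a micro-randomized trial (MRT) in which each decision is either to send a prompt to stand or to send nothing. The hardest participant is one for whom a fully recovered prompt is about as good as silence.

The two possible errors have unequal costs. Keeping a slightly harmful prompt costs something once per recovery period. Retiring a slightly helpful prompt incurs regret at every later decision point, because the prompt stays recovered and unused. The ratio of these costs is of order $\log T$, so retirement requires a log-likelihood ratio of about $\log\log T$. This is the origin of the iterated logarithm in the rate.

### 1.2. Contributions

Write $\lambda=\log(1/A)$ and

$$\varphi(T)=\sigma\sqrt{\lambda T\log\log T/\log T}.$$

1. With $K$ arms, there is a prior under which every policy has Bayesian regret at least $(2\sqrt{K-1}-o(1))\varphi(T)$ (Theorem 1).
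2. ROGUE-TS has regret $O(\varphi(T))$ uniformly over priors. This holds for every $A$ when $K=2$, and for almost every $A$ when $K\ge3$ (Theorem 2). The restriction cannot be removed in general (Theorem 3).
3. For two arms, the constant $2$ in the lower bound is exact (Theorem 4).
4. For two arms, the minimax regret against the best action sequence has order $\sqrt{T/\log T}$ (Theorem 5). The improvement over $\sqrt T$ therefore does not depend on using a myopic benchmark.

### 1.3. Literature review

Our work draws on bandits with memory, on minimax bandit theory, and on contracting dynamical systems.

#### 1.3.1. Bandits with habituation

Mintz et al. (2020) give gap-dependent logarithmic bounds for ROGUE bandits. Li et al. (2025) give the gap-free bound above and combine it with the probability clipping of Yao et al. (2021). They apply their bound to the linear model, although an additive reward in two free variables does not literally satisfy their bi-Lipschitz hypothesis. Our proofs use neither that hypothesis nor their theorem.

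Leqi et al. (2021) study linear satiation with unknown dynamics. Pike-Burke and Grünewälder (2019) study unknown recovery curves and distinguish myopic from lookahead benchmarks. For known finite memory, Liu and Jia (2026) prove bounds of order $\sqrt T$ that match up to logarithms. The $\sqrt T$ term of their lower bound comes from an instance without memory. We know of no earlier worst-case bound of order $o(\sqrt T)$ for fixed linear habituation dynamics.

#### 1.3.2. Minimax bandit theory

We use the posterior sampling identity of Russo and Van Roy (2014) and confidence radii in the style of Lai (1987) and Audibert and Bubeck (2009). Bubeck and Liu (2013) combined these tools to obtain the optimal $\sqrt{KT}$ bound for stationary Thompson sampling. Proposition 2 adapts their argument so that it depends on the number of mistakes. Sellke and Valiant (2026) study mistake counts of Thompson sampling in a different model.

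Unequal regret guarantees across arms are studied by Lattimore (2015). Margin conditions on random covariates also give rates below $\sqrt T$ (Goldenshluger and Zeevi 2009). We assume no margin condition.

#### 1.3.3. Contracting dynamics and balanced schedules

Greedy play with two arms is the piecewise contraction studied by Nagumo and Sato (1972) and Keener (1980). Our condition for more arms is a form of the exponential separation of Hochman (2014), and Proposition 1 is a standard type of estimate in that subject.

The optimality of evenly spread schedules is due to Hubbard (1978); see also Hajek (1985). The resulting staircase of optimal frequencies is due to Bak and Bruinsma (1982). Lemma 3 restates these classical facts in the form we need. Dance and Silander (2019) use such schedules in restless bandits.

## 2. Problem setting and preliminaries

### 2.1. Linear ROGUE bandit setting

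There are $K\ge2$ arms and a known horizon $T$. In round $t$ the policy $\Pi$ chooses an arm $\pi_t$ using the history $H_t$. With $\pi_{a,t}=\mathbf 1[\pi_t=a]$, the states and mean rewards satisfy

$$x_{a,t+1}=Ax_{a,t}-b_a\pi_{a,t},\qquad \mu_{a,t}=\theta_a+x_{a,t}.$$

The observed reward $r_t$ is $\mu_{\pi_t,t}$ plus independent $\mathcal N(0,\sigma^2)$ noise.

The numbers $A\in(0,1)$, $\sigma>0$, $b_1\ge0$ and $b_2,\dots,b_K>0$ are known. The case $b_1=0$ represents a do-nothing arm. The unknown parameter is $\omega=(\theta_a,x_{a,1})_a\in(\Theta\times\mathcal X)^K$, where $\Theta$ and $\mathcal X$ are compact intervals. After an affine change of variables, the model in Section 4 of Li et al. with Gaussian noise and habituation ($CB<0$ in their notation) is the case of equal $b_a$.

Unrolling the dynamics gives

$$\mu_{a,t}=\theta_a-b_ah_{a,t}+A^{t-1}x_{a,1},\qquad h_{a,t}=\sum_{s<t}A^{t-1-s}\pi_{a,s}.$$

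For $a\ge2$ put $\delta_a=\theta_a-\theta_1+b_1/(1-A)$. Since $\sum_ah_{a,t}=(1-A^{t-1})/(1-A)$,

$$\mu_{a,t}-\mu_{1,t}=\delta_a-b_ah_{a,t}-b_1\sum_{a'\ge2}h_{a',t}+O(A^t).\tag{1}$$

The *loss* in round $t$ is $\max_a\mu_{a,t}-\mu_{\pi_t,t}$. The *regret* $R_\Pi(T,\omega)$ is the expected total loss, and $R_\Pi(T,Q)$ is its average under a prior $Q$. This is the quantity addressed by the Thompson sampling analysis of Li et al. Their definition can also be read as a comparison with the best action sequence, which we treat in Section 6. Define

$$\mathcal B(T)=\sup_Q\inf_\Pi R_\Pi(T,Q)\ \le\ \mathcal M(T)=\inf_\Pi\sup_\omega R_\Pi(T,\omega),$$

where $Q$ ranges over priors that are independent across arms.

Throughout, $T\to\infty$ with the model fixed, and inequalities are asserted for sufficiently large $T$. The symbols $O$ and $o$ are uniform in the parameter, the prior and the policy. They may depend on the model and on an auxiliary constant $\eta$.

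### 2.2. Assumptions

**Assumption 1.** The length of $\Theta$ exceeds $2b_1/(1-A)$.

This allows an arm to be only marginally worth using. It is in force throughout, but only the lower bounds need it.

**Definition 1.** The dynamics are *separated* with exponent $\Lambda>0$ if, for all arms $a\ne a'$, all $p\ge1$ and all distinct $d,d'\in\{b_a,0,-b_{a'}\}^p$,

$$\Big|\sum_{i=1}^p(d_i-d_i')A^{i-1}\Big|\ge e^{-\Lambda p}.$$

**Proposition 1.** *For every $(b_a)$, the dynamics are separated for almost every $A\in(0,1)$. If all nonzero $b_a$ are equal, they are separated for every rational $A\ne1/2$.*

### 2.3. Estimates and concentration

Set

$$t_0=\lceil2\log T/\lambda\rceil,\qquad k_0=\lceil T^{1/3}\rceil,\qquad \epsilon=T^{-1/8}.$$

The first $t_0$ rounds cost $O(\log T)$. After them, the initial states contribute $O(T^{-2})$ to each mean. In all upper bounds we count pulls and form estimates only from round $t_0+1$ on.

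Let $N_{a,t}$ be the number of counted pulls of $a$ before round $t$. Let $\hat\theta_{a,t}$ be the average of $r_s+b_ah_{a,s}$ over those pulls, or a fixed point of $\Theta$ if there are none. Put $\hat\mu_{a,t}=\hat\theta_{a,t}-b_ah_{a,t}$.

We generate the noise from one i.i.d. sequence per arm, and write $\bar\xi_{a,k}$ for the mean of its first $k$ counted terms. When $N_{a,t}\ge1$,

$$\hat\mu_{a,t}-\mu_{a,t}=\bar\xi_{a,N_{a,t}}+O(T^{-2}).$$

**Lemma 1.** *Let $\bar\xi_k$ be the running mean of i.i.d. $\mathcal N(0,\sigma^2)$ variables.*

*(a) For $j>0$ and $v\ge0$,*

$$\mathbb P\Big(\sup_{k\ge j}|\bar\xi_k|>v\Big)\le2e^{-jv^2/2\sigma^2},\qquad \mathbb E\Big(\sup_{k\ge j}|\bar\xi_k|-v\Big)^+\le\frac{3\sigma}{\sqrt j}e^{-jv^2/2\sigma^2}.$$

*(b) Fix $\eta\in(0,1]$ and an integer $1\le n\le T/e$. Let $w_k=\sigma\sqrt{2(1+\eta)\log(T/k)/k}$ for $k\le n$, and $w_k=w_n$ for $k>n$. Then $Z=\sup_{k\ge1}(|\bar\xi_k|-w_k)^+$ satisfies $\mathbb EZ\le C_\eta\sigma\sqrt n/T$.*

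Let $G$ be the event that $|\bar\xi_{a,k}|\le\epsilon/2$ for all $a$ and all $k\ge k_0$. By part (a), $\mathbb P(G^c)=o(1/T)$. On $G$, every estimate $\hat\theta_a$ based on at least $k_0$ pulls satisfies

$$|\hat\theta_a-b_ah_{a,t}-\mu_{a,t}|\le\epsilon\qquad\text{for all }t>t_0.\tag{2}$$

The following sections state the results and explain the arguments. Complete proofs are in Appendix A.

## 3. A lower bound for every policy

**Theorem 1.** *For every $K\ge2$ and $A\in(0,1)$,*

$$\liminf_{T\to\infty}\mathcal B(T)/\varphi(T)\ge2\sqrt{K-1}.$$

The prior makes every arm $a\ge2$ slightly harmful, with a small chance of being slightly helpful. Recovery to within $T^{-1/2}$ takes about $L=\log T/(2\lambda)$ rounds. A policy that makes $T/L$ pulls of these arms pays the stated amount when all are harmful. A policy that makes noticeably fewer overlooks a helpful arm with probability much larger than $1/L$. It then loses in a constant fraction of all rounds.

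## 4. Thompson sampling in the linear ROGUE setting

In each round, ROGUE-TS draws a parameter from the posterior and plays the arm with the largest current mean under that draw. Ties are broken by a fixed rule. Let $\pi_t^*$ be the arm that the same rule selects under the true parameter.

**Theorem 2.** *Suppose that $K=2$ and set $\Lambda=\lambda$, or that the dynamics are separated with exponent $\Lambda$. For an absolute constant $C$,*

$$\limsup_{T\to\infty}\ \sup_Q\frac{R_{\mathrm{TS}}(T,Q)}{\varphi(T)}\le CK^{3/2}\sqrt{\Lambda/\lambda}.$$

*In particular, $\mathcal B(T)\asymp\sqrt{T\log\log T/\log T}$.*

### 4.1. Escaping a near tie

Fix arms $a>a'$ and a real number $\vartheta$, to be thought of as an estimate of $\theta_a-\theta_{a'}$. The estimated advantage $y_t=\vartheta-b_ah_{a,t}+b_{a'}h_{a',t}$ obeys

$$y_{t+1}=Ay_t+(1-A)\vartheta-b_a\pi_{a,t}+b_{a'}\pi_{a',t}.\tag{3}$$

Let $\ell=\lfloor\log T/(20\Lambda)\rfloor$. A *loop* is a segment $\pi_s\cdots\pi_{t-1}$ of some action sequence such that $1\le t-s\le\ell$ and $|y_s|,|y_t|\le6\epsilon$. When $K=2$, we also require the segment to be *$6\epsilon$-greedy*: it plays $a$ only when $y\ge-6\epsilon$, and $a'$ only when $y\le6\epsilon$.

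**Lemma 2.** *Under the hypotheses of Theorem 2, for every $\vartheta$ there is an arm $\chi_{aa'}(\vartheta)\in\{a,a'\}$ with which no loop begins.*

We call $\chi_{aa'}(\vartheta)$ the *escape arm*, choosing $a$ if both arms qualify. The proof compares the two orders in which a pair of loops can be concatenated.

### 4.2. Regret analysis

A *mistake* is a round $t>t_0$ with $\pi_t\ne\pi_t^*$. Let $M$ be the expected number of mistakes of ROGUE-TS.

**Proposition 2.** *For all dynamics of Section 2.1, every prior and every integer $1\le n\le T/e$,*

$$R_{\mathrm{TS}}(T,Q)\le C\sigma(Kn+M)\sqrt{\log(T/n)/n}+O(\log T),$$

*where $C$ is absolute.*

**Proposition 3.** *Under the hypotheses of Theorem 2, $M\le K(K-1)T/\ell+O(T^{1/3})$.*

ROGUE-TS never computes an escape arm. However, $\pi_t$ and $\pi_t^*$ are exchangeable given the history. On average, half of its mistakes at near ties therefore play the escape arm, and each of these removes the tie for $\ell$ rounds.

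### 4.3. An example in which ties persist

**Theorem 3.** *Let $K=4$, $(b_1,b_2,b_3,b_4)=(0,2,7,90)$ and $\Theta=[0,8]$. If $A=1/3$, then $\mathcal B(T)\asymp\sqrt T$. For almost every $A$, the same arms have $\mathcal B(T)\asymp\sqrt{T\log\log T/\log T}$.*

In the hard instance, a policy with small loss must play mostly the blocks $3214$ and $2324$. At $A=1/3$ the two blocks have exactly the same effect on the difference between arms 3 and 2. Whichever block is chosen, the tie returns four rounds later.

## 5. The exact regret for two arms

**Theorem 4.** *For $K=2$ and every $A\in(0,1)$, both $\mathcal B(T)$ and $\mathcal M(T)$ equal $(2+o(1))\varphi(T)$.*

### 5.1. Algorithm description

Write $\beta=b_1+b_2$, $h_t=h_{2,t}$ and $\delta=\delta_2$. Equation (1) becomes

$$\mu_{2,t}-\mu_{1,t}=\delta-\beta h_t+O(A^t).\tag{4}$$

Exchanging the arms replaces $\delta$ by $\delta'=\beta/(1-A)-\delta$. Fix $\eta\in(0,1]$ and put

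$$n=\Big\lceil\frac{2\lambda T}{\log T}\Big\rceil,\qquad m=\Big\lceil\frac{\log T}{\sqrt{\log\log T}}\Big\rceil,\qquad \kappa=\frac{\beta A^m}{2}.$$

Let $w_k$ be the radii of Lemma 1(b), with $\sigma^2(1+1/m)$ in place of $\sigma^2$.

**Algorithm 1.**

1. *Pilot.* After $t_0$ arbitrary rounds, pull each arm $k_0$ times. Label the arms so that the resulting estimates satisfy $\hat\delta\le\hat\delta'$. Go to step 2 if $\hat\delta>\kappa$, and to step 3 otherwise.
2. *Interior mode.* Let $\chi$ be the escape arm for the pilot estimate of $\theta_2-\theta_1$. Put $j_t=\max\{k_0,t/(2m)\}$ and $v_t=4\sigma\sqrt{(\log\log T)/j_t}$. In every remaining round, play $\chi$ if $|\hat\mu_{2,t}-\hat\mu_{1,t}|\le v_t$. Otherwise play the arm with the larger estimate.
3. *Edge mode.* Pull arm 1 another $mk_0$ times. Then run the following cycle for $k=k_0,k_0+1,\dots$
   - Form the estimate $\hat\delta_k$ from the first $k$ pulls of arm 2 and the first $mk$ pulls of arm 1.
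   - If $\hat\delta_k<-w_k$, retire arm 2 and play arm 1 until the end.
   - Otherwise play arm 1 until $\beta h_t\le\tau_k:=\max\{\hat\delta_k,k^{-1/2}\}$. Then play arm 2 once and arm 1 $m$ times.

### 5.2. Regret analysis

**Proposition 4.** *Algorithm 1 satisfies*

$$\sup_\omega R_\Pi(T,\omega)\le\big(2(1+\eta)^{3/2}+o(1)\big)\varphi(T).$$

In the interior mode both arms are sampled often, and the regret is $o(\varphi(T))$. In the edge mode, errors in the timing of pulls also cost $o(\varphi(T))$. The leading term is the cost of pulling a slightly harmful arm before the evidence suffices to retire it.

## 6. Inclusion of a planning oracle

The *planning regret* is the largest total mean reward of any action sequence, minus the expected total reward of the policy. Define $\bar{\mathcal B}(T)\le\bar{\mathcal M}(T)$ from it as in Section 2.1.

**Theorem 5.** *For $K=2$ and every $A\in(0,1)$, $\bar{\mathcal B}(T)\asymp\bar{\mathcal M}(T)\asymp\sqrt{T/\log T}$.*

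Encode an action sequence by the binary word $u_t=\pi_{2,t}$. Let

$$N(u)=\sum_tu_t,\qquad V(u)=\sum_{s<t}u_su_tA^{t-s-1},\qquad \gamma=\delta+\frac{b_1}{1-A}.$$

We have $\mu_{1,t}=\theta_1-b_1/(1-A)+b_1h_t+O(A^t)$ and $\sum_th_t=N(u)/(1-A)+O(1)$. Together with (4), these show that the total mean reward is

$$W_0+\gamma N(u)-\beta V(u)+O(1),\tag{5}$$

where $W_0$ does not depend on $u$. For $\rho\in[0,1]$ define

$$\psi(x)=\sum_{j\ge1}(x-j)^+,\qquad c_q=(1-A)^2A^{q-2},$$

$$f(\rho)=\sum_{q\ge2}c_q\psi(q\rho),\qquad F_\gamma(\rho)=\gamma\rho-\beta f(\rho).$$

The function $f$ is nonnegative, convex and Lipschitz, and $f(0)=0$. The *balanced word* of density $\rho$ is $u_i=\lfloor i\rho\rfloor-\lfloor(i-1)\rho\rfloor$.

**Lemma 3.** *(a) Every word of length $L$ with $\rho L$ ones has $V(u)\ge Lf(\rho)-O(1)$. The balanced word has $V(u)=Lf(\rho)+O(1)$.*

*(b) Let $q_0=\lfloor\log T/(9\lambda)\rfloor$. If $|\hat\gamma-\gamma|\le2\epsilon$ and $\hat\rho$ maximizes $F_{\hat\gamma}$, then $\max F_\gamma-F_\gamma(\hat\rho)\le|\hat\gamma-\gamma|/q_0$.*

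A small estimation error thus changes the optimal frequency by only $O(1/\log T)$. The policy for Theorem 5 plays balanced words at the estimated optimal frequency. Until an arm is retired, it keeps that frequency at distance of order $1/\log T$ or more from $0$ and $1$.

## 7. Managerial implications

First, in the settings of Theorem 2, unclipped ROGUE-TS already has the best possible worst-case order of Bayesian regret. Slower recovery also helps learning, since the two-armed constant is proportional to $\sqrt{\log(1/A)}$.

Second, the timing of a prompt and its retirement call for different standards of evidence. The edge mode of Algorithm 1 times prompts with a truncated point estimate, and uses a confidence bound only for retirement.

Third, the benchmark matters. An evaluation against the best current arm repeatedly charges for a recovered prompt that a planner could have used only occasionally. It therefore favors keeping marginal prompts longer.

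## 8. Extensions and limitations

1. The results are asymptotic, and the improvement over $\sqrt T$ grows slowly. We make no numerical claim for short trials.
2. We assume Gaussian noise, known linear dynamics and a common recovery factor. We do not impose a power constraint.
3. For $K\ge3$, we have not determined the exact constant or the planning regret. We also do not know whether the phenomenon in Theorem 3 can occur with three arms or with equal $b_a$.

## 9. Conclusion

For linear habituation, the $T^{3/4}$ guarantee for ROGUE-TS improves to $\sqrt{T\log\log T/\log T}$, and no policy has a better worst-case order. This holds for every recovery factor with two arms, where the optimal constant is explicit, and for almost every recovery factor with more arms. The improvement comes from the learner's ability to end near ties. It disappears in an example where an algebraic coincidence makes those ties recur.

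## Appendix A. Proofs of results in the text

### Proof of Proposition 1

Fix a pair of arms and numbers $0<r<r_1<1$. Each sum in Definition 1 has the form $A^jg(A)$ with $j<p$, where $g$ is a polynomial of degree less than $p$ and $g(0)\ne0$. The coefficients lie in a fixed set of at most seven numbers. Hence $|g(0)|\ge c$, and $|g|\le C$ on $|z|\le(1+r_1)/2$, with positive constants independent of $g$.

By Jensen's formula, $g$ has at most $k$ zeros in $|z|<r_1$, where $k$ is independent of $g$. Divide $g$ by the Blaschke product of these zeros for that disc. The quotient $g_1$ has no zeros there and satisfies $|g_1|\le C$ and $|g_1(0)|\ge c$. Harnack's inequality for $\log(C/|g_1|)$ bounds $|g_1|$ below on $|z|\le r$. Thus, for $A\le r$,

$$|g(A)|\ge c'\min\{1,\operatorname{dist}(A,\text{these zeros})\}^k.$$

The polynomials of degree less than $p$ have at most $k7^p$ such zeros in total. By the Borel–Cantelli lemma, almost every $A\le r$ is at distance at least $8^{-p}$ from them for all large $p$. Almost every $A$ is also a zero of no $g$. These two facts give a finite $\Lambda$. Take the intersection over pairs of arms and let $r\uparrow1$ along a sequence.

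If all nonzero $b_a$ equal $b$, each sum is $b$ times a nonzero polynomial with coefficients in $\{0,\pm1,\pm2\}$. By the rational root theorem, it does not vanish at a rational with reduced denominator $q\ge3$. Its absolute value there is then at least $bq^{-p}$. ∎

### Proof of Lemma 1

(a) If $k\ge j$ and $\bar\xi_k>v$, the mean-one martingale $\exp(kv\bar\xi_k/\sigma^2-kv^2/2\sigma^2)$ is at least $e^{jv^2/2\sigma^2}$. The maximal inequality for nonnegative martingales and symmetry give the first bound. Integrating it, with $(v+x)^2\ge v^2+x^2$ and $\sqrt{2\pi}<3$, gives the second.

(b) Put $n_i=n(1+\eta)^{-i}$ and extend the formula for $w$ to real indices. It is nonincreasing. Split the indices into the ranges $k>n_1$ and $n_{i+1}<k\le n_i$ for $i\ge1$. Part (a), with $j=n_{i+1}$ and $v=w_{n_i}$, gives

$$\mathbb EZ\le\sum_{i\ge0}\frac{3\sigma}{\sqrt{n_{i+1}}}\cdot\frac{n_i}{T}\le\frac{C_\eta\sigma\sqrt n}{T}.\qquad∎$$

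### Proof of Theorem 1

Fix $\eta\in(0,1)$ and set

$$L=\Big\lceil\frac{\log T}{2\lambda}\Big\rceil,\quad n=\frac{T}{L+1},\quad m=\Big\lfloor\frac{n}{K-1}\Big\rfloor,\quad \Delta=\frac{1-\eta}{1+\eta}\,\sigma\sqrt{\frac{2\log L}{m}}.$$

Then $\Delta\sqrt T\to\infty$ and

$$n\Delta\sim\frac{1-\eta}{1+\eta}\,2\sqrt{K-1}\,\varphi(T).$$

Fix the initial states. Fix $\theta_1\in\Theta$ such that $\theta_1-b_1/(1-A)$ is interior to $\Theta$. Independently for each $a\ge2$, let $\delta_a=\eta\Delta$ with probability $\eta/K$, and $\delta_a=-\Delta$ otherwise.

Let $\mathbb P_0$ correspond to all $\delta_a$ being negative, and $\mathbb P_a$ to only $\delta_a$ being positive. Their prior masses are at least $1-\eta$ and $\eta(1-\eta)/K$, respectively.

Fix a policy. Let $N$ be its number of pulls of arms other than 1 in all $T$ rounds, and let $\mathcal E=\{N\le(1-\eta)n\}$.

**Case 1: $\mathbb P_0(\mathcal E)<\eta$.** By (1), the total loss under $\mathbb P_0$ is at least $\Delta N-O(1)$. The Bayesian regret is therefore at least $(1-\eta)^3n\Delta-O(1)$.

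**Case 2: $\mathbb P_0(\mathcal E)\ge\eta$.** On $\mathcal E$, some arm $a\ge2$ is pulled at most $m$ times. Hence, for some $a$, the event

$$\mathcal E_a=\mathcal E\cap\{a\text{ is pulled at most }m\text{ times}\}$$

has $\mathbb P_0(\mathcal E_a)\ge\eta/K$.

After the known state is subtracted, the observations of arm $a$ form an i.i.d. Gaussian sequence. Its mean differs by $(1+\eta)\Delta$ between $\mathbb P_0$ and $\mathbb P_a$. The event $\mathcal E_a$ is determined by the first $m$ terms of this sequence, together with independent variables whose law is the same under both measures. The Neyman–Pearson lemma gives

$$\mathbb P_a(\mathcal E_a)\ge\Phi\Big(\Phi^{-1}(\eta/K)-(1-\eta)\sqrt{2\log L}\Big)=L^{-(1-\eta)^2+o(1)},$$

where $\Phi$ is the standard normal distribution function.

Suppose that $t>t_0$ and arm 1 is played in rounds $t-L,\dots,t$. Then $\sum_{a'\ge2}h_{a',t}\le A^L/(1-A)=o(\Delta)$. By (1), round $t$ loses at least $\eta\Delta/2$ under $\mathbb P_a$. On $\mathcal E$ there are at least $T-t_0-(L+1)N\ge\eta T/2$ such rounds. The Bayesian regret is therefore at least

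$$\frac{\eta(1-\eta)}{K}\cdot\frac{\eta^2\Delta T}{4}\cdot L^{-(1-\eta)^2+o(1)}=n\Delta\,L^{1-(1-\eta)^2+o(1)}\ge n\Delta.$$

In both cases the regret is at least $(1-\eta)^3n\Delta-O(1)$. Let $T\to\infty$ and then $\eta\downarrow0$. ∎

### Proof of Lemma 2

Suppose that a loop $u$ begins with $a$ and a loop $v$ begins with $a'$. Run (3) from $y=0$ along the word $uv$, and separately along $vu$.

The distance between two runs along the same word never increases. Starting the first loop at $0$ therefore changes its values by at most $6\epsilon$, and it ends in $[-12\epsilon,12\epsilon]$. Starting the second loop there changes its values by at most $18\epsilon$. Both runs thus end in $[-24\epsilon,24\epsilon]$, so their final values differ by at most $48\epsilon$. When $K=2$, both runs are $24\epsilon$-greedy.

**Case 1: separated dynamics.** The two runs have the same length, which is at most $2\ell$. Their first increments differ, because $b_a+b_{a'}>0$. By Definition 1, their final values differ by at least $e^{-2\Lambda\ell}\ge T^{-1/10}>48\epsilon$. This is a contradiction.

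**Case 2: $K=2$ and $\Lambda=\lambda$.** With $\beta=b_1+b_2$ and $\nu=(1-A)\vartheta+b_{a'}$, the recursion is

$$y\mapsto Ay+\nu-\beta\,\mathbf 1[\pi=a].$$

If $\nu<0$, the run from $0$ along $u$ ends below $-\beta A^\ell<-12\epsilon$. If $\nu>\beta$, the run from $0$ along $v$ ends above $\beta A^\ell>12\epsilon$. Hence $0\le\nu\le\beta$.

The interval $J=[\nu-\beta-24\epsilon,\ \nu+24\epsilon]$ contains $0$. Consider a $24\epsilon$-greedy step from $y\in J$.

- If it plays $a$, then $Ay\in[-24\epsilon,\beta+24\epsilon]$.
- If it plays $a'$, then $Ay\in[-\beta-24\epsilon,24\epsilon]$.

In either case the next value lies in $J$. So the two runs always differ by at most $\beta+48\epsilon$.

Immediately after the last position at which $uv$ and $vu$ differ, the runs are at distance at least

$$\beta-A(\beta+48\epsilon)\ge\beta(1-A)/2.$$

Each later step multiplies this distance by $A$. The final distance is at least $T^{-1/10}\beta(1-A)/2>48\epsilon$, again a contradiction. ∎

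### Proof of Proposition 2

Given $H_t$, the arms $\pi_t$ and $\pi_t^*$ are independent and identically distributed. Hence $\mathbb E[\hat\mu_{\pi_t^*,t}-\hat\mu_{\pi_t,t}]=0$. With $I_t=\mathbf 1[\pi_t\ne\pi_t^*]$, the expected loss in a round $t>t_0$ is therefore

$$\mathbb E\Big[I_t\big((\mu_{\pi_t^*,t}-\hat\mu_{\pi_t^*,t})+(\hat\mu_{\pi_t,t}-\mu_{\pi_t,t})\big)\Big].$$

Apply Lemma 1(b) with $\eta=1$ to each arm, obtaining variables $Z_a$. Let the constant $w_0$ bound the estimation error of an arm with no counted pulls. Then

$$|\hat\mu_{a,t}-\mu_{a,t}|\le w_{N_{a,t}}+Z_a+O(T^{-2}).$$

By exchangeability, the expected loss is at most

$$2\,\mathbb E\big[I_tw_{N_{\pi_t,t}}\big]+\sum_a\mathbb EZ_a+O(T^{-2}).$$

Each pair $(a,k)$ occurs at most once as $(\pi_t,N_{\pi_t,t})$. Hence

$$\sum_{t>t_0}\mathbb E\big[I_tw_{N_{\pi_t,t}}\big]\le Kw_0+K\sum_{k=1}^nw_k+Mw_n.$$

Since $\log(T/n)\ge1$, we have $w_k\le w_n\sqrt{(n/k)(1+\log(n/k))}$ for $k\le n$. It follows that $\sum_{k\le n}w_k\le Cnw_n$. Finally, $T\sum_a\mathbb EZ_a\le CK\sigma\sqrt n$, and the first $t_0$ rounds cost $O(\log T)$. ∎

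### Proof of Proposition 3

Call a mistake *close* if both $\pi_t$ and $\pi_t^*$ have at least $k_0$ counted pulls and $|\hat\mu_{\pi_t,t}-\hat\mu_{\pi_t^*,t}|\le2\epsilon$. Call it *gross* otherwise.

The arm $\pi_t$ has fewer than $k_0$ pulls in at most $Kk_0$ counted rounds. By exchangeability, the same bound holds in expectation for $\pi_t^*$. If both arms have at least $k_0$ pulls and $\hat\mu_{\pi_t,t}-\hat\mu_{\pi_t^*,t}>2\epsilon$, then $G$ fails, by (2). The event with the two arms exchanged has the same probability. The expected number of gross mistakes is thus at most

$$2Kk_0+2T\,\mathbb P(G^c)=O(T^{1/3}).$$

Call a close mistake with $\{\pi_t,\pi_t^*\}=\{a,a'\}$ an *escape* if $\pi_t=\chi_{aa'}(\hat\theta_{a,t}-\hat\theta_{a',t})$. This escape arm is determined by $H_t$. By exchangeability, the expected number of close mistakes is twice the expected number of escapes.

Work on $G$. Let $s<t$ be consecutive escapes for the same pair, with no gross mistake between them. Define $y$ using $\vartheta=\hat\theta_{a,s}-\hat\theta_{a',s}$. By (2), $y$ is within $2\epsilon$ of the true difference of means in every round after $t_0$, and every close mistake loses at most $4\epsilon$.

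It follows that $|y_s|,|y_t|\le6\epsilon$. When $K=2$, the segment from $s$ to $t-1$ is also $6\epsilon$-greedy. Since it begins with the escape arm, Lemma 2 forces $t-s>\ell$.

On $G$, the number of escapes for each pair is therefore at most $T/\ell+1$ plus the number of gross mistakes. Sum over the $\binom K2$ pairs and use $\mathbb P(G^c)=o(1/T)$. ∎

### Proof of Theorem 2

Take $n=\lceil(K-1)T/\ell\rceil$ in Proposition 2. Proposition 3 gives $M\le(1+o(1))Kn$. Since $n\sim20\Lambda(K-1)T/\log T$ and $\log(T/n)\sim\log\log T$, the upper bound follows. Theorem 1 gives the matching order. ∎

### Proof of Theorem 3

The statement for almost every $A$ follows from Proposition 1 and Theorem 2. For $A=1/3$, Proposition 2 with $n=\lfloor T/e\rfloor$ and $M\le T$ gives $\mathcal B(T)=O(\sqrt T)$.

For the lower bound, fix the initial states and put equal prior mass on

$$\theta^\pm=\big(0,\ \tfrac32,\ \tfrac32+\tfrac3{80}\pm\Delta,\ 8\big),\qquad \Delta=\frac{\sigma}{2\sqrt T}.$$

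Call an arm $a\in\{2,3,4\}$ *ready* if it was not played in the previous $a-1$ rounds. A ready arm has $h_{a,t}\le\frac32\,3^{1-a}$, and an arm that is not ready has $h_{a,t}\ge3^{2-a}$. For $t>t_0$, up to $o(1)$, arm 1 has mean $0$ and the other means satisfy these bounds:

| Arm | Ready | Not ready |
|---|---|---|
| 2 | between $0.5$ and $1.5$ | at most $-0.5$ |
| 3 | between $0.37$ and $1.54$ | at most $-0.79$ |
| 4 | at least $3$ | at most $-2$ |

Call a round *regular* if it follows this rule: play arm 4 if it is ready; otherwise play a ready arm among 2 and 3 if there is one; otherwise play arm 1. Every irregular round after $t_0$ loses at least $1/3$ under both parameters.

In a run of regular rounds, arm 4 is played within the first four rounds and then in exactly every fourth round. Immediately after arm 4, arm 2 is ready, so arm 2 or arm 3 is played.

- If arm 3 is played, the rule forces the block $3214$.
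- If arm 2 is played, then arm 3 is ready in the next round, and the rule forces the block $2324$.

Let $z_t=7h_{3,t}-2h_{2,t}$. The contributions of the two blocks to $z$ are

$$7A^3-2A^2=\tfrac1{27},\qquad 7A^2-2(A^3+A)=\tfrac1{27}.$$

Both blocks therefore act by $z\mapsto z/81+1/27$, whose fixed point is $3/80$.

Once a regular run has lasted $t_0+8$ rounds, we have $z_t=3/80+O(T^{-2})$ at the start of each block. There $\mu_{3,t}-\mu_{2,t}=\pm\Delta+O(T^{-2})$. Such a round loses at least $\Delta/2$ under one of the two parameters.

Consider any action sequence. If it has at least $\sqrt T$ irregular rounds after $t_0$, it loses at least $\sqrt T/3$ under each parameter. Otherwise it has at least $T/4-O(\sqrt T\log T)\ge T/5$ block starts of the kind just described. In both cases, its total losses under $\theta^+$ and $\theta^-$ sum to at least $c\sqrt T$, where $c=\min\{2/3,\sigma/20\}$.

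For any policy, the Kullback–Leibler divergence between the two laws of the history is at most $T(2\Delta)^2/(2\sigma^2)=1/2$. By Pinsker's inequality, the two laws have common mass at least $1/2$. The Bayesian regret is at least $c\sqrt T/4$. ∎

### Proof of Proposition 4

The pilot and the initial pulls of the edge mode cost $O(T^{1/3}\log T)$. The event $G^c$ and the remainder in (4) contribute $o(1)$ afterwards.

Since $\kappa=T^{-o(1)}$, we have $\epsilon=o(\kappa)$. On $G$, the interior mode is therefore selected only if $\min\{\delta,\delta'\}\ge\kappa/2$. The edge mode is selected only with a labelling for which $\delta\le2\kappa$. At most one labelling has this property, because $\delta+\delta'$ is a positive constant.

Losses are nonnegative. It is thus enough to bound the expected loss on $G$ of each mode, run regardless of the pilot outcome at a parameter satisfying its condition, and to add the two bounds.

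**Interior mode, with $\min\{\delta,\delta'\}\ge\kappa/2$.** Call a round *uncertain* if $|\hat\mu_{2,t}-\hat\mu_{1,t}|\le v_t$. We have $v_t\le\epsilon$. On $G$, every round of this mode loses at most $3\epsilon$, and the true means differ by at most $3\epsilon$ in an uncertain round. By (2) and Lemma 2, uncertain rounds are more than $\ell$ apart.

If arm 2 has not been played for $2m-1$ rounds, then $\beta h_t\le\beta A^{2m-1}/(1-A)=o(\kappa)$. By (4) its advantage exceeds $3\epsilon$, so it is played. The same applies to arm 1. Thus, on $G$,

$$N_{a,t}\ge k_0+\Big\lfloor\frac{t-1-t_0-2k_0}{2m}\Big\rfloor\ge j_t.$$

Let $e_t$ be the absolute error of $\hat\mu_{2,t}-\hat\mu_{1,t}$. The loss in round $t$ is at most

$$2v_t\,\mathbf 1[t\text{ is uncertain}]+(e_t-v_t)^+.$$

The $i$th uncertain round occurs no earlier than round $i\ell$. The first terms therefore sum to

$$O\big(\sqrt{mT\log\log T}/\ell\big)=O\big(\varphi(T)\sqrt{m/\log T}\big)=o(\varphi(T)).$$

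Lemma 1(a), applied to each arm with $j=j_t$ and $v=v_t/2$, gives

$$\mathbb E\big[(e_t-v_t)^+\mathbf 1_G\big]=O\big(j_t^{-1/2}(\log T)^{-2}\big).$$

These terms sum to $O(\sqrt{mT}/\log^2T)=o(\varphi(T))$.

**Edge mode, with $\delta\le2\kappa$.** Define $\zeta_k=|\bar\xi_{2,k}-\bar\xi_{1,mk}|+CT^{-2}$, with $C$ chosen so that $|\hat\delta_k-\delta|\le\zeta_k$. The difference $\bar\xi_{2,k}-\bar\xi_{1,mk}$ is a running mean of i.i.d. centered Gaussians with variance $\sigma^2(1+1/m)$, so Lemma 1 applies to it. Put $\Delta=\max\{-\delta,0\}$. There are four kinds of rounds.

*Rounds after retirement.* Retirement in cycle $k$ implies $\delta<\zeta_k-w_k$. Each later round loses at most $\max\{\delta,0\}$. By Lemma 1(b), the expected total is $O(\sqrt n)=o(\varphi(T))$.

*The $m$ rounds after a pull of arm 2.* Here $\beta h_t\ge\beta A^{m-1}\ge2\kappa\ge\delta$, so there is no loss.

*Waiting rounds in cycle $k$.* A loss occurs only when $\tau_k<\beta h_t<\delta$, and it is then at most $\delta-\tau_k\le\zeta_k$. While the algorithm waits, $h_t$ is multiplied by $A$ in each round. If there are any such rounds, their number is at most

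$$1+\frac{\log(\delta/\tau_k)}{\lambda}\le1+\frac{\delta-\tau_k}{\lambda\tau_k}\le1+\frac{\sqrt k\,\zeta_k}{\lambda}.$$

*The pull of arm 2 in cycle $k$.* The loss is at most $(\tau_k-\delta)^+\le\Delta+\zeta_k+k^{-1/2}$.

Every cycle has $k\le2T/m$. Apart from the term $\Delta$ per pull, the expected loss in all cycles is at most

$$\sum_{k\le2T/m}\mathbb E\big[2\zeta_k+k^{-1/2}+\sqrt k\,\zeta_k^2/\lambda\big]=O\big(\sqrt{T/m}\big)=o(\varphi(T)).$$

It remains to bound $\Delta\,\mathbb EP$ when $\Delta>0$, where $P$ is the number of pulls of arm 2 in this mode.

**Case 1: $\Delta\le(1+\eta)w_n$.** By Lemma 1(a), with probability $1-o(1/T)$ we have $\zeta_k\le T^{-1/2}\log^2T$ for all $k\ge T/\log^2T$. Since $\delta<0$, the same bound then holds for $\tau_k$.

The time $g$ from the previous pull of arm 2 to the pull in cycle $k$ satisfies $\beta A^{g-1}\le\tau_k$. For these cycles, $g\ge(1-o(1))\log T/(2\lambda)$. Hence

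$$\mathbb EP\le T/\log^2T+(1+o(1))n=(1+o(1))n,$$

and $\Delta\,\mathbb EP\le(1+\eta+o(1))nw_n$.

**Case 2: $\Delta>(1+\eta)w_n$.** The indices with $(1+\eta)w_k>\Delta$ form an initial segment $\{1,\dots,j\}$ with $j<n$. If it is nonempty, these cycles contribute at most

$$j\Delta\le(1+\eta)jw_j\le(1+\eta)nw_n,$$

because $k\log(T/k)$ is increasing for $k\le T/e$.

Any later cycle contains a pull only if $\hat\delta_k\ge-w_k\ge-\Delta/(1+\eta)$. This requires $\zeta_k\ge\eta\Delta/2$. Summing Gaussian tails shows that the expected number of such cycles is $O(\Delta^{-2})$. They contribute $O(1/\Delta)=O(\sqrt n)=o(\varphi(T))$.

Finally, $nw_n\sim2\sqrt{1+\eta}\,\varphi(T)$, which gives the stated bound. ∎

### Proof of Theorem 4

Combine Theorem 1, the inequality $\mathcal B(T)\le\mathcal M(T)$ and Proposition 4, and let $\eta\downarrow0$. ∎

### Proof of Lemma 3

(a) For $d\ge1$ we have $A^{d-1}=\sum_qc_q(q-d)^+$. Two positions at distance $d$ lie together in exactly $(q-d)^+$ windows of $q$ consecutive integers. Also, $\psi(S)=\binom S2$ for integers $S\ge0$. Padding $u$ with zeros, we obtain

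$$V(u)=\sum_qc_q\sum_{|W|=q}\psi(S_W),$$

where $S_W$ counts the ones in the window $W$.

Replace the padding by the periodic extension of $u$, and keep the $L$ windows that start in $\{1,\dots,L\}$. For each $q$ this alters $O(q)$ terms of size $O(q^2)$. The total change is $O(\sum_qc_qq^3)=O(1)$.

The $L$ counts now have average $q\rho$, so Jensen's inequality gives the lower bound. For the balanced word, every count is $\lfloor q\rho\rfloor$ or $\lceil q\rho\rceil$. Since $\psi$ is affine between these integers, Jensen's inequality is an equality.

(b) Let $\rho$ maximize $F_\gamma$. Every summand of $f$ is convex. The summand with $q=q_0$ makes the slope of $f$ jump by at least $q_0c_{q_0}$ at each point $j/q_0\in(0,1)$.

If $|\rho-\hat\rho|>1/q_0$, such a point lies strictly between $\rho$ and $\hat\rho$. The first-order conditions for the two maximizers then give

$$|\gamma-\hat\gamma|\ge\beta q_0c_{q_0}\ge\beta(1-A)^2T^{-1/9}>2\epsilon,$$

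a contradiction. Hence $|\rho-\hat\rho|\le1/q_0$. Since $F_{\hat\gamma}(\rho)\le F_{\hat\gamma}(\hat\rho)$,

$$F_\gamma(\rho)-F_\gamma(\hat\rho)\le(\gamma-\hat\gamma)(\rho-\hat\rho)\le|\gamma-\hat\gamma|/q_0.\qquad∎$$

### Proof of Theorem 5

Let $p=1/\lceil\log T/\lambda\rceil$. Only terms with $q>1/p$ contribute to $f(p)$, so $f(p)=O(A^{1/p})=O(1/T)$. Also $1/q_0=O(p)$.

**Lower bound.** Let $n=\lfloor pT\rfloor$ and $\Delta=\sigma/\sqrt{2n}$. Fix the initial states and a suitable $\theta_1$, and let $\gamma=\pm\Delta$ with equal probability. Assumption 1 permits this.

A word with $n$ ones spaced $1/p$ apart has $V=O(1)$. By (5), a sequence with $N$ pulls of arm 2 falls short of the optimum by at least $\Delta(n-N)-O(1)$ when $\gamma=\Delta$. Comparison with the zero word shows that it falls short by at least $\Delta N-O(1)$ when $\gamma=-\Delta$. Both shortfalls are always nonnegative.

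The event $\{N\le n/2\}$ involves only the first $\lfloor n/2\rfloor$ observations of arm 2. The divergence between their two laws is at most $1/2$. By Pinsker's inequality,

$$\mathbb P_+(N\le n/2)+\mathbb P_-(N>n/2)\ge1/2.$$

The Bayesian planning regret is at least $n\Delta/8-O(1)$, which has order $\sqrt{T/\log T}$.

**Upper bound.** Exchanging the arms replaces $\gamma$ by $\gamma'=2\beta/(1-A)-\gamma$. We have

$$\psi(q-x)=\psi(x)+\tbinom q2-(q-1)x\quad(0\le x\le q),\qquad \sum_qc_qq(q-1)=\frac{2}{1-A}.$$

These identities show that $F_{\gamma'}(1-\rho)-F_\gamma(\rho)$ is constant in $\rho$. The two ends of $[0,1]$ can therefore be treated symmetrically.

After $t_0$ arbitrary rounds, pull each arm $k_0$ times. Divide the remaining rounds into epochs $j=1,\dots,J$ of lengths $n_j/p$, where $n_j=2^{j-1}k_0$ and the last epoch is cut off at $T$. Then $J=O(\log T)$ and $n_J\asymp pT$. Put $v_j=4\sigma\sqrt{(J-j+1)/n_j}$.

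Before epoch $j$, form $\hat\gamma_j$ and $\hat\gamma_j'$ from the first $n_j$ pulls of each arm, and act as follows.

- If $\hat\gamma_j<-v_j$, play arm 1 until the end.
- If $\hat\gamma_j'<-v_j$, play arm 2 until the end.
- Otherwise take a maximizer $\hat\rho$ of $F_{\hat\gamma_j}$ and project it onto $[p,1-p]$. Round it to the nearest multiple of the inverse epoch length, and play the balanced word of that density.

A complete epoch of the third kind adds at least $n_j$ pulls of each arm, so the next estimate is available.

By (5) and Lemma 3(a), the optimal total reward is at most $W_0+T\max F_\gamma+O(1)$. Each junction between words adds at most $(1-A)^{-2}$ to $V$, and each rounding costs $O(1)$. Up to $O(T^{1/3})$, the planning regret is thus bounded by charging $\max F_\gamma-F_\gamma(\rho)$ for each round played at density $\rho$, taken before rounding.

Let $\zeta_j=|\bar\xi_{2,n_j}-\bar\xi_{1,n_j}|+CT^{-2}$ bound $|\hat\gamma_j-\gamma|$. We may work on $G$, where $\zeta_j\le2\epsilon$.

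Consider an epoch of the third kind. By Lemma 3(b), the density $\hat\rho$ is charged at most $\zeta_j/q_0$ per round. If $\hat\rho<p$, the projection adds at most

$$p\max\{-\gamma,0\}+\beta f(p)\le p(\zeta_j+v_j)+O(1/T),$$

because $\hat\gamma_j\ge-v_j$. The case $\hat\rho>1-p$ is symmetric. The expected charge for all such epochs is

$$O\Big(1+\sum_jn_j(\mathbb E\zeta_j+v_j)\Big)=O\Big(\sum_j\sqrt{n_j(J-j+1)}\Big)=O(\sqrt{pT}).$$

If the policy commits to arm 1 before epoch $j$, then $\gamma<\zeta_j-v_j$. There is no charge when $\gamma\le0$. When $\gamma>0$, Lemma 3(b) with $\hat\gamma=0$ and $\hat\rho=0$ bounds the charge per round by $\gamma/q_0$. Commitment to arm 2 is symmetric. By Lemma 1(a) with variance $2\sigma^2$, the expected charge after commitment is at most

$$\frac{T}{q_0}\sum_j\mathbb E(\zeta_j-v_j)^+=O\Big(1+pT\sum_jn_j^{-1/2}e^{-4(J-j+1)}\Big)=O(\sqrt{pT}).$$

Since $p\asymp1/\log T$, this proves $\bar{\mathcal M}(T)=O(\sqrt{T/\log T})$. ∎
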